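# From Low to High Order Motion Planners Within a Dimension-Free Factor of the Fastest Plan-Following Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reference governor lets a fully actuated robot of order $n$ use a planner designed for velocity control. The governor of İşleyen, van de Wouw and Arslan is safe and convergent. However, it ignores actuation limits, and with a fixed gain it needs time $\Omega(1/\varepsilon)$ to cross a corridor of width $\varepsilon$. For a known static environment, we construct a governor that keeps both guarantees and adds three more, valid once the robot has settled at the start of the plan. It respects given limits on the input and on the derivatives of position. It tolerates matched disturbances with any bound below the input limit, up to an arbitrarily small terminal error. Its travel time is at most $C_n(1-\theta)^{-5}$ times that of the fastest motion that follows the plan within a fraction $\theta<1$ of the local clearance, using the input left after the disturbance. The constant $C_n$ depends only on the order. The governor looks ahead along the plan and solves second-order cone problems. For Lipschitz planners with exponential convergence, the travel time is $O(\varepsilon^{1/n-1/2})$ at clearance $\varepsilon$, and no controller with bounded input has a better worst-case exponent.

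## I. Introduction

Planning is much easier for a velocity-controlled robot than for one controlled through acceleration, jerk or snap. İşleyen, van de Wouw and Arslan [1, Theorem 1] show that a first-order planner can nevertheless be extended to any order with safety and convergence intact. Their theorem does not say how much time the extension costs.

In this paper, we show that it need cost only a constant factor, compared with the fastest high-order motion that follows the same plan with a fixed relative margin. The comparison holds for each individual plan and environment, and the factor does not grow with the dimension.

### A. Motivation and Relevant Literature

Governed navigation was introduced for second-order robots in [2] and generalized in [1]. Other work treats bounded disturbances [3], path following [4], second-order extensions of kinematic planners [5], and unions of polytopes [6]. These works establish safety and convergence. In [1] and [4], the governor's speed is at most a fixed multiple of the clearance, so even a straight narrow corridor is crossed slowly.

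Minimum-time motion has mostly been studied separately. Grid methods approximate it arbitrarily well for second-order robots, in time exponential in the dimension [7], [8]. Path parameterization methods, including those with jerk limits [9], [10], keep the curve fixed and so cannot use the clearance to smooth it. Optimizing shape and timing together within a corridor is nonconvex. The biconvex method of Marcucci et al. [11] does this for velocity and acceleration limits, but gives no bound on suboptimality; see [12] for higher derivatives. We know of no earlier dimension-free approximation guarantee for this joint problem.

Several of our tools are borrowed. Shortest routes in a graph of shortcuts, and comparison with an optimum of smaller tolerance, come from curve simplification and ordered stabbing [13]–[15]. Spline control-point constraints [16] and tracking tubes [17] are standard. The scalar estimate behind Lemma 2 is a form of the Colombini–Jannelli–Spagnolo lemma [18], [19]. Cutting a curve into pieces of nearly constant velocity is an idea from Yomdin's reparametrization theory [20].

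### B. Contributions and Organization of the Paper

Our main contribution is Theorem 1, which strengthens [1, Theorem 1] with actuation limits, disturbance tolerance and a constant-factor bound on travel time. The key step shows that any fast motion can be replaced, at constant-factor cost, by rest-to-rest hops whose timing pattern is determined by the geometry of the plan. Fixing that pattern removes the nonconvexity.

Section II states the problem. Section III presents the governor and proves the theorem. Section IV derives explicit rates and gives a closed-form governor with a weaker, worst-case guarantee. Section V shows that the rates are sharp, and Section VI concludes. Longer proofs are in the Appendix.

## II. Near-Minimum-Time Extension: Problem Formulation

Let $\mathcal F\subset\mathbb R^d$ be a known compact free space. The *clearance* $\delta(p)=\operatorname{dist}(p,\partial\mathcal F)$ is $1$-Lipschitz, and the closed ball $B(p,\delta(p))$ lies in $\mathcal F$ for every $p\in\mathcal F$. All norms are Euclidean. The robot has order $n\ge2$ and obeys

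$$x^{(n)}=u+w,\qquad \|w\|\le W. \tag{1}$$

We impose the limits

$$\|x^{(k)}\|\le U_k\quad(1\le k<n),\qquad \|u\|\le U_n, \tag{2}$$

where $U_k>0$ and $0\le W<U_n$. The *net limits* are $V_k=U_k$ for $k<n$ and $V_n=U_n-W$. No controller can count on more than $V_n$, since $w=-(W/U_n)u$ is an admissible disturbance.

The setting of [1] has $w=0$ and no limits. There, a controller $u_y$ globally stabilizes the robot at rest at a point $y$, and a closed set $\mathcal M$ contains the resulting motion. For a robot in $\mathcal F$, the safety level is $\sigma=\operatorname{dist}(\mathcal M,\partial\mathcal F)$. The governor follows a Lipschitz, inward-pointing, globally convergent planner $r$ according to

$$\dot y=\kappa_g\min(\sigma,\|r(y)\|)\,\frac{r(y)}{\|r(y)\|}. \tag{3}$$

Theorem 1 of [1] states that if $\sigma>0$ initially, then the robot converges to the goal $x^*$ without collision. We need less from the planner.

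**Definition 1** (*Reference Plan*). A *plan* is a continuous curve $\gamma:[0,\infty)\to\mathring{\mathcal F}$ that converges to a goal $x^*\in\mathring{\mathcal F}$. Its least clearance is $\varepsilon=\inf_s\delta(\gamma(s))>0$.

Under the hypotheses of [1], the integral curve of $r$ from $y(0)$ is a plan. It stays in the interior because $r$ points inward, and for the same reason the equilibrium $x^*$ is interior.

**Definition 2** (*Plan Follower*). Let $0<\theta<1$. A *$\theta$-follower of duration $T$* is a curve $X:\mathbb R\to\mathbb R^d$ of class $C^{n-1}$, with $X^{(n-1)}$ Lipschitz, such that:

- $X(t)=\gamma(0)$ for $t\le0$, and $X(t)=x^*$ for $t\ge T$;
- $\|X^{(k)}\|\le V_k$ for $1\le k\le n$;
- some nondecreasing map $s\mapsto t(s)\in[0,T]$ satisfies

$$\|X(t(s))-\gamma(s)\|\le\theta\,\delta(\gamma(s))\quad\text{for all }s. \tag{4}$$

Let $T^*_\theta$ be the infimum of the durations of $\theta$-followers.

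A follower may choose its shape and timing freely within this tolerance, and it need not stop on the way. Bounds on $n$-th derivatives are understood almost everywhere.

**Near-Minimum-Time Extension Problem.** *Construct a governor and a feedback law that bring the robot to $x^*$ without collision, under (1) and (2), in time at most $T_\theta^*$ times a factor depending only on $n$ and $\theta$.*

## III. Near-Minimum-Time Extension: General Framework

Throughout this section and Appendices A and B, $C$ denotes positive constants that depend only on $n$. We put $\eta=(1-\theta)/4$ and

$$\Phi(\ell)=\max_{1\le k\le n}(\ell/V_k)^{1/k}.$$

A motion that starts at rest and obeys the net limits covers length at most $V_kt^k$ in time $t$. It therefore needs time at least $\Phi(\ell)$ to cover length $\ell$. Also,

$$\Phi(c\ell)\le c\,\Phi(\ell)\ \ (c\ge1),\qquad \Phi(c\ell)\le c^{1/n}\Phi(\ell)\ \ (0\le c\le1). \tag{5}$$

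### A. Fundamental Motion Planning Elements

*1) Waypoints.* Set $s_0=0$ and $p_0=\gamma(0)$, and write $\delta_i=\delta(p_i)$. If $\|x^*-p_i\|\le\eta\delta_i$, set $m=i+1$ and $p_m=x^*$, and stop. Otherwise, let $s_{i+1}$ be the first $s>s_i$ with $\|\gamma(s)-p_i\|=\eta\delta_i$, and set $p_{i+1}=\gamma(s_{i+1})$.

The process ends, because $\gamma$ converges and every step but the last has length at least $\eta\varepsilon$. For a rectifiable plan, $m\le1+\operatorname{length}(\gamma)/(\eta\varepsilon)$. Define

$$B_i=B(p_i,(1-\eta)\delta_i),\qquad \ell_{ab}=\|p_b-p_a\|.$$

*2) Hop prediction.* For $a<b$, a *hop* is a rest-to-rest reference $z$ from $p_a$ to $p_b$, with duration $T_{ab}$. It is built from the smooth step $\psi$, defined by $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$, and $\psi'(s)\propto s^{n-1}(1-s)^{n-1}$ on $[0,1]$. This function is $C^{n-1}$, and

$$0\le\psi'\le(2n-1)\binom{2n-2}{n-1}4^{1-n}\le n.$$

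Write $\ell=\ell_{ab}$. Call the pair $(a,b)$ *near* if $B_a\cap B_b\ne\emptyset$. Consecutive indices are near. For a near pair we use the straight hop $z(t)=p_a+\psi(t/T_{ab})(p_b-p_a)$, with

$$T_{ab}=\max_k\big(3\ell\|\psi^{(k)}\|_\infty/V_k\big)^{1/k}\le C\,\Phi(\ell). \tag{6}$$

If $\ell=0$, this hop is instantaneous.

For any other pair, set

$$\nu=\frac{p_b-p_a}{\ell},\qquad \xi_i=\frac{\langle\nu,p_i-p_a\rangle}{\ell},\qquad N=\left\lceil\frac{2n^2\ell}{\eta\varepsilon}\right\rceil .$$

We assign a waypoint $i(j)$ to each integer $j$. Let $i(j)=a$ for $j\le N$ and $i(j)=b$ for $j\ge2N$. In between, let $i(j)$ be the first $i\in\{a,\dots,b\}$ with

$$\ell\,\big|\xi_i-\psi(j/N-1)\big|\le\eta\delta_i. \tag{7}$$

Such an index exists, since $\xi_a=0$, $\xi_b=1$ and $\ell|\xi_{i+1}-\xi_i|\le\eta\delta_i$.

Let $\nabla c_j=c_j-c_{j-1}$. We minimize $\tau>0$ over control points $c_j\in\mathbb R^d$, subject to

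$$\begin{aligned}
&c_j=p_a\ \ (j\le0),\qquad c_j=p_b\ \ (j\ge3N),\\
&c_{j-n},\dots,c_j\in B_{i(j)},\qquad \|\nabla^kc_j\|\le V_k\tau^k/3\quad(j\in\mathbb Z,\ 1\le k\le n).
\end{aligned} \tag{8}$$

If (8) is infeasible, set $T_{ab}=\infty$. Otherwise the minimum is attained by compactness, and we set

$$T_{ab}=(3N+n)\tau,\qquad z(t)=\sum_jc_j\,\beta_n(t/\tau-j),$$

where $\beta_n$ is the cardinal B-spline of degree $n$ supported on $[0,n+1]$.

**Lemma 1** (*Admissible Hops*). *Every hop of finite duration is $C^{n-1}$, begins and ends at rest, stays in $\bigcup_iB_i$, and satisfies $\|z^{(k)}\|\le V_k/3$ for $1\le k\le n$.*

*Proof.* A straight hop lies in $B_a\cup B_b$, and (6) gives its derivative bounds. For a spline hop and $t/\tau\in[j,j+1]$, the point $z(t)$ is a convex combination of $c_{j-n},\dots,c_j$. Moreover, $z^{(k)}(t)=\tau^{-k}\sum_j(\nabla^kc_j)\beta_{n-k}(t/\tau-j)$ is a convex combination of the vectors $\tau^{-k}\nabla^kc_j$. The claims follow from (8). ∎

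*3) Feedback motion control.* Choose any tube radius $R\in(0,\eta\varepsilon)$ small enough that

$$(V_n/3)^{k/n}R^{1-k/n}\le 2V_k/3\qquad(1\le k<n). \tag{9}$$

Define $\lambda>0$ by $(2\lambda)^nR=V_n/3$, and let $G=W+V_n/3$. With $e=x-z$, the quantities $e_k=(1+\partial_t/\lambda)^ke$, for $0\le k<n$, are linear functions of the state error. We apply

$$u=z^{(n)}+\lambda^nQ-\frac GR\,e_{n-1},\qquad Q=\sum_{k=0}^{n-2}(-1)^{n-1-k}\binom{n-1}{k}(e_{k+1}-e_k). \tag{10}$$

In the terminology of [1], this is a non-overshooting PhD controller with feedforward.

*4) Safety assessment.* The *tube safety level* is $\sigma_R=R-\max_{0\le k<n}\|e_k\|$.

*5) Reference governor.* Define

$$J(m)=0,\qquad J(a)=\min_{b>a}\big(T_{ab}+J(b)\big),\qquad T_{\rm gov}=J(0). \tag{11}$$

When the governor is at $p_a$ and $\sigma_R\ge0$, it executes the hop to a minimizing index $b$. At $p_m$ it stays. Since consecutive indices are near, $T_{\rm gov}$ is finite.

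### B. Working Principle

The governor first holds $z=p_0$, and the robot uses the controller $u_{p_0}$ of [1] until $\sigma_R\ge0$. Call this time $t_c$. If $\sigma_R\ge0$ initially, for example because the robot is at rest at $p_0$, then $t_c=0$. From $t_c$ onward, the robot uses (10) and the governor follows (11).

There are at most $m^2$ programs (8), each with $O(dN)$ variables. For fixed $\tau$, each is a second-order cone feasibility problem, and feasibility is monotone in $\tau$. A finite optimum lies between $\Phi(\ell)/(3N+n)$ and $3\Phi(\operatorname{diam}\mathcal F)$. Thus $O(\log(n\operatorname{diam}\mathcal F/(\eta\varepsilon)))$ tests determine it within a factor of two, which at most doubles $T_{\rm gov}$.

### C. Safety, Stability and Travel Time Properties

Call the initial condition *safe* in either of two cases:

- $\sigma_R\ge0$ at time zero;
- the safety level $\sigma$ of [1], relative to $p_0$, is positive at time zero, and $w=0$ until $t_c$.

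**Proposition 1** (*Safety*). *From a safe initial condition, $t_c$ is finite and $x(t)\in\mathring{\mathcal F}$ for all $t\ge0$. For $t\ge t_c$, we have $\sigma_R\ge0$, and the limits (2) hold.*

*Proof.* Before $t_c$, the robot starts in $\mathcal F$ and moves within $\mathcal M$, which does not meet $\partial\mathcal F$. Under $u_{p_0}$ it converges to rest at $p_0$, so $t_c$ is finite.

We have $e^{(k)}=\lambda^k\sum_{j\le k}(-1)^{k-j}\binom kje_j$ for $k<n$. Differentiating the case $k=n-1$ gives $e^{(n)}=\lambda^{n-1}\dot e_{n-1}+\lambda^nQ$. After $t_c$, equations (1) and (10) therefore give

$$\dot e_k=\lambda(e_{k+1}-e_k)\quad(k\le n-2),\qquad \lambda^{n-1}\dot e_{n-1}=-\frac GR\,e_{n-1}+w. \tag{12}$$

These equations hold across hops, because the concatenated reference is $C^{n-1}$. Since $W\le G$, variation of constants shows that $\|e_{n-1}\|\le R$ persists. The same then follows for $e_{n-2},\dots,e_0$. Hence $\sigma_R\ge0$.

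As $z\in B_i$ for some $i$ and $\|e\|\le R<\eta\delta_i$, the robot is in $\mathring{\mathcal F}$. For $k<n$, we have $\|e^{(k)}\|\le(2\lambda)^kR\le2V_k/3$ by (9), so $\|x^{(k)}\|\le U_k$. Finally, $\|Q\|\le2^nR$, so $\|u\|\le V_n/3+V_n/3+G=U_n$. ∎

**Proposition 2** (*Stability*). *From a safe initial condition, $\|x(t)-x^*\|\le R$ for all $t\ge t_c+T_{\rm gov}$. If $w=0$, the robot converges exponentially to rest at $x^*$. If it also starts at rest at $p_0$, then it is at rest at $x^*$ at time $T_{\rm gov}$.*

*Proof.* By Proposition 1, the governor never waits after $t_c$. So $z=x^*$ from time $t_c+T_{\rm gov}$ onward. For $w=0$, system (12) is linear and exponentially stable, and zero error remains zero. ∎

We now compare $T_{\rm gov}$ with an arbitrary $\theta$-follower $X$ of duration $T$. Put $t_0=0$, $t_m=T$, and $t_i=t(s_i)$ otherwise. These times are nondecreasing, and

$$\|X(t_i)-p_i\|\le\theta\delta_i\qquad(0\le i\le m). \tag{13}$$

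Let $\alpha=\eta/(4A)$, where $A\ge1$ is a constant depending only on $n$, defined in Appendix B. Call a closed time interval $I$ *steady* if

$$\max_{t,t'\in I}\|\dot X(t)-\dot X(t')\|\le\alpha\min_{t\in I}\|\dot X(t)\|.$$

Subintervals of a steady interval are steady. Call the pair $(a,b)$ *far* if $\delta_a+\delta_b\le\alpha\ell_{ab}$. A far pair is not near.

The next two lemmas say that we can afford to stop wherever the follower is unsteady, and that we need not stop where it is steady.

**Lemma 2** (*Cost of Unsteady Motion*). *Let $I_1,I_2,\dots\subset[0,T]$ be finitely many unsteady intervals with disjoint interiors. If $\Lambda_j$ is the length of $X$ on $I_j$, then $\sum_j\Phi(\Lambda_j)\le CT/\alpha$.*

*Proof.* See Appendix A. ∎

**Lemma 3** (*Hops over Steady Motion*). *If $(a,b)$ is far and $[t_a,t_b]$ is steady, then*

$$T_{ab}\le C\big(\Phi(\ell_{ab})+t_b-t_a\big). \tag{14}$$

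*Proof.* See Appendix B. ∎

**Proposition 3** (*Travel Time*). *We have $T_{\rm gov}\le C\eta^{-5}T^*_\theta$.*

*Proof.* Fix a follower as above. Call $(a,b)$ *good* if it is near, or if it is far and $[t_a,t_b]$ is steady. Good pairs satisfy (14), by (6) and Lemma 3.

*Step 1: a route.* Let $a_0=0$, and let $a_{j+1}$ be the largest $b$ for which $(a_j,b)$ is good. This route ends at some $a_L=m$. By maximality, $(a_j,a_{j'})$ is not good whenever $j'\ge j+2$. By (11) and (14),

$$T_{\rm gov}\le C\Big(T+\sum_{j<L}\Phi(\ell_{a_ja_{j+1}})\Big). \tag{15}$$

*Step 2: comparison with the follower's length.* Let $S(a)$ be the length of $X$ on $[0,t_a]$, so that $\Phi(S(m))\le T$. If $(a,b)$ is not near, then $\ell_{ab}>(1-\eta)(\delta_a+\delta_b)$, and (13) gives

$$S(b)-S(a)\ge3\eta(\delta_a+\delta_b). \tag{16}$$

Let $a<i<b$ for such a pair. From $\ell_{ai}\le S(i)-S(a)+\theta(\delta_a+\delta_i)$ and $\delta_i\le\delta_a+\ell_{ai}$, we get

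$$4\eta\,\ell_{ai}\le S(i)-S(a)+2\delta_a.$$

Likewise, $4\eta\,\ell_{ib}\le S(b)-S(i)+2\delta_b$. Adding these and using (16) gives

$$\ell_{ai}+\ell_{ib}\le\eta^{-2}\big(S(b)-S(a)\big). \tag{17}$$

List the indices $q_k=a_{2k}$. No two of them form a good pair. Pairing consecutive hops, and using (5) and (17), gives

$$\sum_{j<L}\Phi(\ell_{a_ja_{j+1}})\le\eta^{-2}\Big(T+2\sum_k\Phi\big(S(q_{k+1})-S(q_k)\big)\Big). \tag{18}$$

The term $T$ covers an unpaired last hop. That hop has length at most $\eta^{-2}S(m)$, by (17) if $L\ge3$ and directly if $L=1$.

*Step 3: blocks.* Split the list into blocks, starting at $q_0$. A block starting at $a$ ends at the first later listed index $b$ for which $[t_a,t_b]$ is unsteady. If there is none, it ends with the list. The next block starts where this one ends.

Fix a block, and let $\Lambda$ be the length of $X$ over its time interval. Delete its last index. The remaining indices span a steady interval, so no two of them are far. On a steady interval, the speed is at most $1/(1-\alpha)\le2$ times the norm of the mean velocity. Any two remaining indices $a<b$ therefore satisfy

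$$S(b)-S(a)\le2\|X(t_b)-X(t_a)\|\le2(\ell_{ab}+\delta_a+\delta_b)\le\frac4\alpha(\delta_a+\delta_b).$$

Let $o$ be a remaining index of least clearance, and put $\rho(a)=|S(a)-S(o)|$. Then $\rho(a)\le8\delta_a/\alpha$. By (16), the step from $a\ne o$ to its listed neighbor in the direction of $o$ changes $S$ by at least

$$3\eta\delta_a\ge\zeta\rho(a),\qquad \zeta=3\eta\alpha/8.$$

It changes $S$ by at most $\rho(a)$. So on each side of $o$, the steps taken from the outside inward are at most $\Lambda,\ (1-\zeta)\Lambda,\ (1-\zeta)^2\Lambda,\dots$

Now use (5) and $(1-\zeta)^{1/n}\le1-\zeta/n$. Including the step to its deleted last index, the block contributes at most $(2n/\zeta+1)\Phi(\Lambda)$ to the sum over $k$ in (18).

Every block except possibly the last has an unsteady time interval, and the last has $\Phi(\Lambda)\le T$. By Lemma 2, the sum over $k$ is at most

$$(2n/\zeta+1)(CT/\alpha+T)\le C\eta^{-3}T.$$

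Substitute this into (18) and (15), and take the infimum over followers. ∎

Propositions 1–3 together give our main result.

**Theorem 1** (*Safe, Stable and Near-Minimum-Time Navigation*). *For every $n\ge2$ there is a constant $C_n$ with the following property. Take any dimension, any plan in a known compact free space, any limits (2), any $W<U_n$, any $\theta\in(0,1)$, and any $R\in(0,\eta\varepsilon)$ satisfying (9). From every safe initial condition, the robot–governor system of Section III-B satisfies:*

1. *The robot never collides, and it obeys (2) from the finite time $t_c$ onward. We have $t_c=0$ for a start at rest at $\gamma(0)$.*
2. *The robot stays within $R$ of $x^*$ from time $t_c+T_{\rm gov}$ onward. If $w=0$, it converges exponentially to rest at $x^*$.*
3. *The time $T_{\rm gov}$ does not depend on $R$, and*

$$T_{\rm gov}\le\frac{C_n}{(1-\theta)^5}\,T^*_\theta .$$

Every planner and initial condition covered by [1, Theorem 1] is covered here. Note that our robot may use nearly the whole clearance and may skip loops of the plan, whereas the benchmark must satisfy (4).

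## IV. Near-Minimum-Time Extension: Example Planning & Control Elements

### A. Comparison with the Safety-Level Governor

In (3), the closed set $\mathcal M$ contains a trajectory converging to $y$, so it contains $y$. Hence, for every controller and every motion prediction allowed in [1],

$$\|\dot y\|\le\kappa_g\,\delta(y). \tag{19}$$

For $i\le m-2$, the clearance on $\gamma([s_i,s_{i+1}])$ is at most $2\delta_i$. So governor (3) spends at least $\eta/(2\kappa_g)$ on each such piece. If it reaches the plan parameter $s_{m-1}$ at time $T_0$, then $m\le1+2\kappa_gT_0/\eta$. Using only consecutive hops in (11), we obtain

$$T_{\rm gov}\le C_n'\,\Phi(\operatorname{diam}\mathcal F)\,(1+2\kappa_gT_0/\eta),$$

where $C_n'$ depends only on $n$. Thus our governor is never slower than (3), up to constants independent of the clearance. It is often much faster.

### B. Smooth and Lipschitz Planners

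**Proposition 4** (*Travel Time and Smoothness*). *Let $1\le k\le n$ and $\varepsilon\le1$. Suppose the plan is a monotone reparametrization of a $C^{k-1}$ curve $\Gamma:[0,1]\to\mathbb R^d$, with $\Gamma^{(k-1)}$ Lipschitz and $\|\Gamma^{(j)}\|\le M$ for $1\le j\le k$. Then*

$$T_{\rm gov}=O\big(\varepsilon^{1/n-1/k}\big),$$

*with a constant depending only on $n$, $\theta$, $M$ and the net limits.*

*Proof.* See Appendix C. ∎

The governor attains this rate without knowing $k$ or $M$.

The case $k=2$ covers every $L$-Lipschitz planner whose integral curve satisfies $\|\gamma(s)-x^*\|\le M_0e^{-cs}$. Indeed, $\|\gamma'\|\le LM_0e^{-cs}$ and $\|\gamma''\|\le L^2M_0e^{-cs}$. In the parameter $1-e^{-cs/2}$, the first two derivatives are then bounded in terms of $L$, $M_0$ and $c$. Such planners give

$$T_{\rm gov}=O(\varepsilon^{1/n-1/2}).$$

This is $O(1)$ under acceleration control, $O(\varepsilon^{-1/6})$ under jerk control, and $O(\varepsilon^{-1/4})$ under snap control.

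### C. A Closed-Form Governor

If only the worst-case slowdown matters, the architecture of [1] suffices, with one extra scalar state and no optimization.

**Proposition 5** (*Closed-Form Extension*). *Let $w=0$, and impose only the input limit $U_n$. Let the plan be an integral curve of an $L$-Lipschitz planner $r$, with $\|r\|\le M$ along it. Set*

$$\tau=2(\varepsilon/U_n)^{1/n},\qquad v=\frac1\tau\sqrt{\frac{\varepsilon}{2nLM}}.$$

*Start the robot at rest at $y(0)=\gamma(0)$, with $g(0)=0$, and apply*

$$(1+\tau\partial_t)^nx=y,\qquad \dot y=g\,r(y),\qquad \dot g=Lv(v-g).$$

*Then $\|u\|\le U_n$, and the robot converges to rest at $x^*$ without collision. At each time $t\ge n\tau$, it is within $\varepsilon/2$ of a point $\gamma(s)$ with $s\ge v(t-n\tau)-1/L$.*

*Proof.* See Appendix D. ∎

The plan is thus slowed by the factor $1/v=O(\varepsilon^{1/n-1/2})$. Unlike the governor of Theorem 1, this one does not adapt to the individual plan.

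## V. Near-Minimum-Time Extension: Corridor Examples

### A. Navigation in a Circular Corridor

Take a corridor of half-width $\varepsilon$ around a fixed circular arc, with the plan on its center line. By (19), governor (3) with a fixed gain needs time $\Omega(1/\varepsilon)$. Proposition 4 with $k=n$ gives $T_{\rm gov}=O(1)$, for every order.

### B. Navigation in a Wavy Corridor

For $1\le k\le n$ and $\varepsilon\le1$, define

$$f(s)=2\varepsilon\sin(s/\varepsilon^{1/k}),\qquad \mathcal F=\{(x_1,x_2):-1\le x_1\le2,\ |x_2-f(x_1)|\le\varepsilon\}.$$

The curve $\Gamma(s)=(s,f(s))$, $0\le s\le1$, has its first $k$ derivatives bounded by $3$. Its clearance lies between $\varepsilon/\sqrt5$ and $\varepsilon$. For $k\ge2$, it is the path of an exponentially convergent integral curve of

$$r(x)=\big(1-x_1,\ f'(x_1)(1-x_1)-x_2+f(x_1)\big).$$

This planner is Lipschitz on $\mathcal F$ uniformly in $\varepsilon$, points inward, and converges globally to $(1,f(1))$.

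**Proposition 6** (*Sharpness*). *Every trajectory in $\mathcal F$ with $\|x^{(n)}\|\le U_n$ needs time $\Omega(\varepsilon^{1/n-1/k})$, as $\varepsilon\to0$, to go from $x_1=0$ to $x_1=1/2$.*

*Proof.* The trajectory passes $\Omega(\varepsilon^{-1/k})$ extrema of $f$. At the first passage times, $x_2$ alternates in sign and $|x_2|\ge\varepsilon$.

Suppose $n+1$ consecutive passages span a time $\Delta$. All terms of the $n$-th divided difference of $x_2$ at these times have the same sign, so its magnitude is at least $\varepsilon/\Delta^n$. It is also at most $U_n/n!$. Hence $\Delta\ge(\varepsilon/U_n)^{1/n}$. Summing over consecutive groups of passages proves the claim. ∎

So no controller with bounded input improves the exponents in Propositions 4 and 5. Governor (3) again needs time $\Omega(1/\varepsilon)$ here.

## VI. Conclusions

In a known static environment, a first-order plan can be extended to a fully actuated robot of any order with safety, convergence, derivative limits and disturbance tolerance. The travel time is within a dimension-free factor of the fastest motion that follows the plan with a fixed relative margin.

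The result has limitations. The governor needs look-ahead and convex optimization, and the robot stops between hops. We have not optimized $C_n$ or the exponent $5$, and we report no numerical experiments. The guarantee is relative to the planner's route, and we do not know whether a similar one holds at $\theta=1$.

## Appendix: Proofs

### A. Proof of Lemma 2

It suffices to show $\sum_j(\Lambda_j/V_k)^{1/k}\le CT/\alpha$ for each $k$. For $k=1$, this follows from the speed limit. Fix $k\ge2$, and let $q=k-1$ and $g(y)=\operatorname{sign}(y)|y|^{1/q}$.

*A scalar estimate.* Let $f\in C^{q-1}(\mathbb R)$ vanish outside $[0,T]$, with $f^{(q-1)}$ Lipschitz. We claim that

$$\operatorname{Var}(g\circ f)\le C\,T^{1-1/q}\Big(\int|f^{(q)}|\Big)^{1/q}, \tag{20}$$

where $\operatorname{Var}$ denotes total variation. This is clear for $q=1$.

For $q\ge2$, take a partition of $[0,T]$. Whenever a partition point lies in a component of $\{f'\ne0\}$, add the two endpoints of that component and delete the points inside it. Since $f$ is monotone there, the variation sum does not decrease. We may thus assume that all partition points $y_0<y_1<\cdots$ are zeros of $f'$. Append $q$ further points in $(T,2T]$, which are also zeros of $f'$.

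The window $H_i=[y_i,y_{i+q-1}]$ contains $q$ zeros of $f'$. By Rolle's theorem, each of $f',\dots,f^{(q-1)}$ vanishes somewhere in $H_i$. Repeated integration gives

$$|f(y_{i+1})-f(y_i)|\le|H_i|^{q-1}\int_{H_i}|f^{(q)}|.$$

We have $|g(y)-g(y')|\le2|y-y'|^{1/q}$, and each point lies in at most $q$ windows. Summing over $i$ with Hölder's inequality proves (20).

*Random projection.* Let $\mu_j=\max_{I_j}\|\dot X\|$, and let $\omega$ be the oscillation of $\dot X$ on $I_j$. Unsteadiness gives $\omega>\alpha(\mu_j-\omega)$. So $\mu_j>0$, and some $t,t'\in I_j$ satisfy $\|\dot X(t)-\dot X(t')\|\ge\alpha\mu_j/2$.

Let $\chi$ be a standard Gaussian vector in $\mathbb R^d$, and put $f=\langle\chi,\dot X\rangle$. The event $|f(t)-f(t')|\ge\alpha\mu_j/4$ has probability above $0.61$. Each of the events $|f(t)|>2\mu_j$ and $|f(t')|>2\mu_j$ has probability below $0.05$. Since $g'(y)=|y|^{1/q-1}/q$, with probability at least $1/2$ we have

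$$|g(f(t))-g(f(t'))|\ge\frac{(2\mu_j)^{1/q-1}}{q}\cdot\frac{\alpha\mu_j}4\ge\frac{\alpha\mu_j^{1/q}}{8q}.$$

Sum over $j$, apply (20), and take expectations. Since $\mathbb E|f^{(q)}|\le\|X^{(k)}\|\le V_k$, Jensen's inequality yields

$$\sum_j\mu_j^{1/q}\le CV_k^{1/q}\,T/\alpha .$$

Finally, $\Lambda_j\le|I_j|\mu_j$, so Hölder's inequality gives

$$\sum_j\Lambda_j^{1/k}\le\Big(\sum_j|I_j|\Big)^{1/k}\Big(\sum_j\mu_j^{1/q}\Big)^{q/k}\le CV_k^{1/k}\,T/\alpha. \qquad∎$$

### B. Proof of Lemma 3

We use Hestenes' reflection [21]. Let $\omega_1,\dots,\omega_n$ solve the Vandermonde system $\sum_j\omega_j(-1/j)^k=1$ for $0\le k<n$, and set $A=\sum_j|\omega_j|\ge1$. A function $E$ on $[0,1]$ extends to $[-1,2]$ by

$$E(-s)=\sum_j\omega_jE(s/j),\qquad E(1+s)=\sum_j\omega_jE(1-s/j)\qquad(0<s\le1).$$

The extension matches derivatives up to order $n-1$. It multiplies the supremum of each derivative by at most $A$.

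*Step 1: the follower is a graph over the chord.* Write $\ell=\ell_{ab}$, $\Delta=t_b-t_a$, and $Y(s)=X(t_a+s\Delta)$ for $s\in[0,1]$. By (13) and farness,

$$\|Y(1)-Y(0)-\ell\nu\|\le\alpha\ell.$$

In particular, $\Delta>0$. By steadiness, $Y'$ differs from its mean $Y(1)-Y(0)$ by at most $\alpha\min\|Y'\|$. Hence $\min\|Y'\|\le(1+\alpha)\ell/(1-\alpha)\le2\ell$.

It follows that $E(s)=Y(s)-p_a-s\ell\nu$ satisfies $\|E'\|\le3\alpha\ell$ and $\|E\|\le4\alpha\ell$. Extend $E$ to $[-1,2]$ by reflection, and extend $Y$ through the same relation. Since $4A\alpha=\eta$, on $[-1,2]$ we have

$$\|E\|,\ \|E'\|\le\eta\ell,\qquad \|Y^{(k)}\|\le AV_k\Delta^k\quad(2\le k\le n).$$

The function $h(s)=\langle\nu,Y(s)-p_a\rangle/\ell$ satisfies $|h(s)-s|\le\eta$ and $|h'-1|\le\eta$, where $\eta<1/4$. So $h$ is increasing, and its range contains $[0,1]$.

Let $F=Y\circ h^{-1}$, and let $P$ be the orthogonal projection onto $\nu^\perp$. Then

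$$\langle\nu,F(\xi)-p_a\rangle=\xi\ell,\qquad \|F'\|\le2\ell,\qquad \|PF'\|\le\frac{\eta\ell}{1-\eta}.$$

*Step 2: the graph passes through the assigned balls.* We claim that for $a\le i\le b$ and $\xi\in[0,1]$,

$$\ell|\xi-\xi_i|\le\eta\delta_i\quad\Longrightarrow\quad\|F(\xi)-p_i\|\le(\theta+2\eta)\delta_i. \tag{21}$$

Indeed, $X(t_i)=F(\xi')$ for some $\xi'$, and (13) gives $\ell|\xi'-\xi_i|\le\theta\delta_i$. Thus $\ell|\xi-\xi'|\le(\theta+\eta)\delta_i\le(1-\eta)\delta_i$. Therefore

$$\|P(F(\xi)-p_i)\|\le\|P(F(\xi)-F(\xi'))\|+\theta\delta_i\le(\eta+\theta)\delta_i .$$

The component of $F(\xi)-p_i$ along $\nu$ has size at most $\eta\delta_i$. This proves (21).

*Step 3: derivative bounds.* Fix $2\le k\le n$, and put $K=\max(1,V_k\Delta^k/\ell)^{1/(k-1)}$. We use the standard interpolation inequality on an interval $H$ [22, Ch. 2]:

$$\|f^{(j)}\|_\infty\le C\big(|H|^{-j}\|f\|_\infty+|H|^{q-j}\|f^{(q)}\|_\infty\big)\qquad(0\le j\le q\le n).$$

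Apply it with $q=k-1$ to the scalar projections of $Y'$, on intervals of length $1/K$. This gives

$$\|Y^{(j)}\|\le C\ell K^{j-1},\qquad |h^{(j)}|\le CK^{j-1}\qquad(1\le j\le k).$$

Bounds of the form $CK^{j-1}$ are preserved under composition. To see this, note that each term in Faà di Bruno's formula for the $j$-th derivative has one outer derivative, of some order $q$, and $q$ inner derivatives whose orders sum to $j$. Its size is therefore at most $CK^{q-1}K^{j-q}=CK^{j-1}$.

Applying that formula to $h\circ h^{-1}=\mathrm{id}$, and using $h'\ge3/4$, gives the same bounds for $h^{-1}$ by induction on $j$. They also hold for $\psi$, since $K\ge1$. Consequently,

$$\|(F\circ\psi)^{(k)}\|\le C\ell K^{k-1}=C\max(\ell,V_k\Delta^k). \tag{22}$$

For $k=1$, we have directly $\|(F\circ\psi)'\|\le2n\ell$.

*Step 4: a feasible point of (8).* Define

$$Z(s)=\begin{cases}p_a+\psi(s)\,(F(0)-p_a),&s\le1,\\ F(\psi(s-1)),&1\le s\le2,\\ F(1)+\psi(s-2)\,(p_b-F(1)),&s\ge2.\end{cases}$$

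By (21), the two straight pieces have lengths at most $\delta_a\le\ell$ and $\delta_b\le\ell$. Derivatives of orders $1,\dots,n-1$ vanish at the joints. So $Z$ is $C^{n-1}$ and $\|Z'\|\le2n\ell$. By (22) and $\ell\le V_k\Phi(\ell)^k$,

$$\|Z^{(k)}\|\le CV_k(\Phi(\ell)+\Delta)^k\qquad(1\le k\le n).$$

Take $c_j=Z(j/N)$, which meets the end conditions in (8). By (7) and (21), and by convexity of balls on the straight pieces,

$$\|c_j-p_{i(j)}\|\le(\theta+2\eta)\delta_{i(j)}\qquad\text{for all }j.$$

The points $c_{j-n},\dots,c_j$ lie within $2n^2\ell/N\le\eta\varepsilon$ of $c_j$. Since $\theta+3\eta=1-\eta$, they all lie in $B_{i(j)}$.

Finally, $\|\nabla^kc_j\|\le N^{-k}\|Z^{(k)}\|_\infty$. So (8) is feasible with $\tau=C(\Phi(\ell)+\Delta)/N$, and $T_{ab}\le(3N+n)\tau$ gives (14). ∎

### C. Proof of Proposition 4

Extend $\Gamma$ to $[-1,2]$ by the reflection of Appendix B. Convolve it, at scale $h\le1$, with a smooth kernel supported in $[-1,1]$ that has integral one and vanishing moments of orders $1,\dots,k-1$. By Taylor's theorem and differentiation of the kernel, the resulting curve satisfies

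$$\|\Gamma_h-\Gamma\|=O(h^k),\qquad \|\Gamma_h^{(j)}\|=O(\max(1,h^{k-j}))\quad(1\le j\le n)$$

on $[0,1]$. Choose $h$ to be a small multiple of $\varepsilon^{1/k}$, so that the first quantity is at most $\theta\varepsilon$.

Put $K=h^{k/n-1}\ge1$. Since $j-k\le j(1-k/n)$ for $j\le n$, we have $\|\Gamma_h^{(j)}\|=O(K^j)$. By Faà di Bruno's formula, the same holds for $\Gamma_h\circ\psi$. Hence $\Gamma_h(\psi(t/T))$ obeys the net limits for some $T=O(K)$.

Join its ends to $\Gamma(0)$ and $\Gamma(1)$ by straight rest-to-rest moves, which take time $O(1)$. The result is a $\theta$-follower of duration $O(\varepsilon^{1/n-1/k})$. Theorem 1 completes the proof. ∎

### D. Proof of Proposition 5

We have $g(t)=v(1-e^{-Lvt})$. So $y(t)=\gamma(s(t))$, where $s(t)=\int_0^tg\ge vt-1/L$. Extend $y$ by $\gamma(0)$ for $t<0$. Since $g(0)=0$, the derivative $\dot y$ is Lipschitz on $\mathbb R$, with

$$\|\ddot y\|\le|\dot g|M+g^2LM\le2LMv^2=\frac{\varepsilon}{n\tau^2}.$$

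The operator $(1+\tau\partial_t)^{-1}$ is convolution with an exponential probability density. Hence $x(t)=\mathbb E\,y(t-\tau\Theta)$, where $\Theta$ is a Gamma variable with mean and variance $n$. Taylor expansion about the mean gives

$$\|x(t)-y(t-n\tau)\|\le\tfrac12n\tau^2\|\ddot y\|_\infty\le\varepsilon/2.$$

This proves safety and the progress bound.

In the supremum norm, the operator $\partial_t(1+\tau\partial_t)^{-1}=\tau^{-1}\big(1-(1+\tau\partial_t)^{-1}\big)$ has norm at most $2/\tau$. Therefore

$$\|u\|=\|x^{(n)}\|\le(2/\tau)^{n-2}\|\ddot y\|_\infty\le\frac{U_n}{4n}.$$

Finally, $y(t)\to x^*$ and the robot's closed loop is a stable linear system, so the robot converges to rest at $x^*$. ∎
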